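# The Communication Cost of Soft Consensus Jumps at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-path federated learning trains several solution paths through one shared projection and pays for each path in communication. We ask what this communication can buy on the basic three-block nonconvex problem, order-three asymmetric tensor PCA with $N$ clients in dimension $d$. Above the conjectured computational threshold $N\approx d^{3/2}$, at most $d$ paths and $d^2$ uploaded numbers per client find the shared projection. We prove that below this threshold every adaptive protocol with linear uploads needs
$$\min\{d^{9/2}/N^{3/2},\ d^{17/3}/N^{7/3}\}$$
numbers per client, up to a factor $d^{o(1)}$. This holds even for detecting the signal, and even with unlimited computation. The cost therefore jumps from at most $d^2$ to at least $d^{13/6}$ at the threshold. For $d\ll N\le d^{7/5}$ the bound is attained, which determines the optimal exponent. The best earlier bound we know, $d^3/N$, passes smoothly through the threshold.

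## 1 Introduction

In federated learning, many clients fit one model while their data stay local [2]. When the local optima disagree and the loss is nonconvex, a single training trajectory can miss the structure that the clients share. Huang et al. [1] respond with FedMP, in which several solution paths feed one shared projection and reach a *soft consensus* there. Extra paths cost communication, so FedMP freezes the task network and transmits only small adapters and the projection. Their convergence theorem concerns stationarity. It does not say when paths find the shared structure, or how much communication this must cost.

Both questions can be posed exactly for a model that is linear in each of FedMP's three blocks. The resulting problem is asymmetric tensor PCA [3]. About $d$ clients hold enough information to solve it, while all known polynomial-time methods need about $d^{3/2}$.

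Dudeja and Hsu [9] proved that each client must send about $d^3/N$ bits. That bound does nothing special at $N=d^{3/2}$. It leaves open whether slightly more paths, or better chosen ones, can make up for slightly fewer clients. We show that they cannot. The contributions are the following.

- **A discontinuity.** The exponent of the communication cost jumps at $N=d^{3/2}$, from at most $2$ to at least $13/6$. No complexity-theoretic assumption is used.
- **The optimal exponent.** For $d\ll N\le d^{7/5}$, the cost is $d^{9/2+o(1)}/N^{3/2}$.
- **Unrestricted adaptivity.** The lower bound allows any architecture, any swapping schedule, any number of rounds and reuse of data. It also applies to adaptive linear measurements of a single spiked tensor.

## 2 Methodology

Section 2.1 describes the problem, Section 2.2 the multiple-path method, and Section 2.3 the protocols covered by the lower bound.

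### 2.1 Problem Description and Motivation

Client $p\in\{1,\dots,N\}$ holds the tensor
$$T_p=d^{-3/2}\,u\otimes v\otimes w+G_p\in(\mathbb R^d)^{\otimes3}.\tag{1}$$
Its loss is $\mathcal L_p(\psi,\omega,\phi)=\frac12\|T_p-\psi\otimes\omega\otimes\phi\|^2$. Here $\psi$ plays the role of the projection, $\omega$ of the task network and $\phi$ of the adapter. Norms of tensors are Euclidean, and $\|\cdot\|_{\rm op}$ is the operator norm. Throughout, $s=N/d^3$.

**Motivation.** If each client uploads $b$ fixed entries, the server gains at most about $sb$ nats. An $r\times r\times r$ corner has $3r$ unknowns, so it becomes decodable when $sr^3\approx r$, at cost $b\approx s^{-3/2}$. An adaptive server may do much better, because it can aim later queries at what it has partly learned. Multiple paths do exactly this. The issue is whether such feedback still helps below the threshold.

### 2.2 Multiple Paths with a Shared Projection

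With $m$ paths, the analogue of the FedMP loss is
$$\sum_{j=1}^m\mathcal L_p(\psi,\omega_j,\phi_j).\tag{2}$$
We freeze the $\omega_j$ and alternately minimize over the adapters $\phi_j$ and the shared projection $\psi$. This is Algorithm 1 in Appendix C.

### 2.3 Linear Protocols

**Definition 1.** *(Linear protocol.)* At each step the server chooses a client $p$ and a tensor $Q$, and receives $\langle Q,T_p\rangle$ exactly. The choice is any measurable function of the earlier answers and a random seed. The *cost* is at most $b$ if no client ever answers more than $b$ queries.

**Definition 2.** *(Success.)* A protocol *finds the shared projection* if, with probability $1-o(1)$, it outputs a unit vector $\psi$ with $\langle\psi,u\rangle^2\ge\|u\|^2/2$.

For any differentiable model $f(\Theta)$, each coordinate of $\nabla_\Theta\|T_p-f(\Theta)\|^2$ costs one query. Definition 1 thus covers all methods that upload gradients, Hessian-vector products or linear sketches of them.

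## 3 Theoretical Analysis

We work under one assumption, with $d\to\infty$.

**Assumption 1.** *All entries of $u,v,w,G_1,\dots,G_N$ are independent standard Gaussians. The null model is $T_p=G_p$.*

**Theorem 1.** *Fix $\delta>0$ and let $d\le N\le d^{3/2-\delta}$. Consider any linear protocol of cost*
$$b\le d^{-\delta}\min\Big\{\frac{d^{9/2}}{N^{3/2}},\ \frac{d^{17/3}}{N^{7/3}}\Big\}.\tag{3}$$
*Its transcripts under (1) and under the null model are at total variation distance $o(1)$. Moreover, any unit vector $\psi$ that it outputs satisfies $\langle\psi,u\rangle^2\le d^{-1/2+o(1)}\|u\|^2$ with probability $1-o(1)$.*

*Proof.* See Appendix D. □

The upper bounds are elementary and are included for comparison.

**Theorem 2.** *The shared projection can be found in the following cases.*

*(a) If $d^{3/2}\log^4d\le N\le d^2$, Algorithm 1 succeeds with $m=O(d^4\log^6d/N^2)$ paths, at cost $md\le d^2$.*

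*(b) If $10^7d\le N\le d^2$, a two-round linear protocol with exhaustive search at the server succeeds at cost $O(d^{9/2}/N^{3/2})$.*

*Proof.* See Appendix C. □

## 4 Comparison of Results

Table 1 summarizes the bounds, omitting factors $d^{o(1)}$. The bound of [9] counts bits and allows nonlinear messages.

Table 1: Communication per client.

| Clients | Lower bound [9] | Theorem 1 | Upper bound |
|---|---|---|---|
| $d\ll N\le d^{7/5}$ | $d^3/N$ | $d^{9/2}/N^{3/2}$ | $d^{9/2}/N^{3/2}$ |
| $d^{7/5}\le N\le d^{3/2-\delta}$ | $d^3/N$ | $d^{17/3}/N^{7/3}$ | $d^{9/2}/N^{3/2}$ |
| Limit from below at $d^{3/2}$ | $d^{3/2}$ | $d^{13/6}$ | $d^{9/4}$ |
| Limit from above at $d^{3/2}$ | $d^{3/2}$ | not applicable | $d^2$ |

One path gradient has $3d$ coordinates. Just above the threshold, $d$ path gradients per client suffice. With $N=d^{3/2-\delta}$ clients, $d^{7/6-\delta}/3$ of them do not, however the paths are coupled.

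## 5 Conclusion

Soft consensus trades communication for clients down to $N\approx d^{3/2}$. At that point the price rises by a polynomial factor for every linear protocol. For $N\le d^{7/5}$, no adaptive scheme improves on the exponent of exhaustive search in a fixed corner.

Two questions remain open. For $d^{7/5}<N<d^{3/2}$ our bounds differ by a factor of at most $d^{1/12}$. The theorem also does not cover nonlinear messages, so several local steps are covered only if every local gradient is charged.

# A Related Work

Unfolding reaches the threshold $d^{3/2}$ [3, 4, 5], and Algorithm 1 is power iteration on part of an unfolding. Averaging over replicas [11] and mild over-parameterization [10] are related ways to improve on a single path. Evidence of hardness below the threshold comes from sum-of-squares [4], low-degree polynomials [6], reductions [7] and statistical queries [8]. Our model allows exact answers and unlimited computation.

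The closest lower bound is that of [9]. Adaptive queries are studied in [12, 13], mainly for matrices, and in [14] for symmetric spherical tensors. We know of no earlier proof of the discontinuity or of the optimal exponent at order three.

Several ingredients of the proof are borrowed. Truncated likelihood ratios for adaptive queries appear in [12]. Decomposing a measure with Gaussian side information is stochastic localization [15, 16]. The dyadic decomposition in time is the Rademacher–Menshov device. The likelihood identity in Lemma 4 is the one behind the second-moment method.

# B Discussions

Suppose the protocol has gathered $I$ nats. Side information splits its posterior into clusters, and the mean of each factor in a cluster can have squared norm $I$. A protocol that could measure the tensor product of these means in every cluster would gain $sI^3$ further nats. An argument based on information alone therefore stops at $sI^3\approx1$. At the threshold this is $b\approx d^2$, so it shows no jump.

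The main step is that different clusters have nearly orthogonal means (Lemma 6), so no $b$ measurements serve them all. The measurements depend on the data, so concentration cannot be applied to them directly. We instead draw many posterior samples and compare them with a model containing as many planted signals (Lemma 4).

The hypothesis $N\ll d^{3/2}$ enters in Lemma 2. The two terms of (3) enter in Lemma 7.

# C Algorithm Details

**Algorithm 1.** Set $R=\lceil\log d\rceil$, $n=\lfloor N/2R\rfloor$ and $m=\lceil d^4\log^4d/n^2\rceil$. Let $\omega_j$ be the $j$-th coordinate vector, and draw $\psi$ uniformly from the unit sphere. Repeat the following $R$ times, then output $\psi$.

1. A new cohort of $n$ clients uploads $(T_p(\psi,\omega_j,\cdot))_{j\le m}$. The server normalizes their sum to a unit vector $\phi=(\phi_j)_{j\le m}\in\mathbb R^{md}$.
2. Another new cohort uploads $\sum_jT_p(\cdot,\omega_j,\phi_j)$. The server normalizes their sum to obtain $\psi$.

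*Proof of Theorem 2.* Let $z\in\mathbb R^M$ with $M\ge d/2$ and $\|z\|^2\ge M/2$. Let $\xi$ be an independent standard Gaussian vector, and suppose $\kappa^2M\ge\log^2d$. With probability $1-o(1/d)$, the component of $\xi$ along $z$ is at most $|\kappa|\|z\|/2$ and $\|\xi\|\le2\sqrt M$. Then
$$\cos^2(\kappa z+\xi,z)\ge\kappa^2/(\kappa^2+32).\tag{4}$$

(a) Put $a=\langle\psi,u\rangle$. With probability $1-o(1)$, initially $a^2\ge1/\log d$, and $u$, $w$ and $v_{[m]}=(v_1,\dots,v_m)$ have squared norms asymptotic to their dimensions.

Step 1 has $z=v_{[m]}\otimes w$ and $\kappa^2=na^2/d^3\le2$. Hence (4) gives $\langle\phi,z\rangle^2\ge mna^2/(68d^2)$. Step 2 then has $z=u$ and $\kappa^2\ge a^2\log^4d/(68d)$. Both steps satisfy $\kappa^2M\ge\log^2d$. Each repetition thus raises $\cos^2(\psi,u)$ to at least $\min\{1/2,\ c\log^4d\cdot\cos^2(\psi,u)\}$, and $R$ repetitions suffice.

(b) Let $r=\lceil100/\sqrt s\rceil\le d/10$, and read the $r\times r\times r$ corner of $\bar T=N^{-1/2}\sum_pT_p$. With probability $1-o(1)$, its signal has norm at least $90\sqrt r$ and its noise has injective norm at most $4\sqrt r$. A maximizer of $\bar T(\psi,\omega,\phi)$ over unit vectors of the corner therefore has $|\langle\omega,v\rangle\langle\phi,w\rangle|\ge0.8r$.

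Now read the other $d-r$ coordinates of $\bar T(\cdot,\omega,\phi)$. Their noise is fresh, and (4) with $\kappa^2\ge6400$ finishes the proof. The cost is at most $r^3+d$. □

# D Proof of Theorem 1

## D.1 Conventions and Cited Facts

For $X\ge0$ and deterministic $a$, write $X\prec a$ if $\|X\|_{L^p}\le d^\epsilon a$ for all fixed $p,\epsilon>0$ and large $d$. This relation is preserved by products, conditional expectations and sums of polylogarithmically many terms. For variables with polynomially bounded moments, it follows from $\mathbb P(X>d^\epsilon a)=d^{-\omega(1)}$ for every $\epsilon$. We call quantities of size $d^{-\omega(1)}$ *negligible*. All bounds are uniform over protocols and over the levels $y$ below.

We use the following results.

- **(F1)** [17] A Gaussian polynomial $f$ of degree $k$ satisfies $\mathbb P(|f|>C_kr^{k/2}\|f\|_2)\le e^{-r}$ for $r\ge1$, and $\mathbb P(|f|\ge|\mathbb Ef|/2)\ge c_k>0$.
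- **(F2)** [18] If standard Gaussian vectors $\xi,\xi'$ have correlation $2^{-1/2}$ and $\mathbb P(\xi\in E)\ge1/2$, then $\mathbb E[\mathbb P(\xi\in E\mid\xi')^{-1/2}]\le4$. This is reverse hypercontractivity with exponents $1/4$ and $-1/2$.
- **(F3)** [19] If $\gamma'=\mathcal N(0,c\,\mathrm{Id})$ with $c\le1$, then $W_2^2(\nu,\gamma')\le2\,\mathrm{KL}(\nu\|\gamma')$.
- **(F4)** [20] Let $M_t$ be predictable symmetric $k\times k$ matrices and $Y_t$ independent standard Gaussians. Then $\mathbb P(\|\sum Y_tM_t\|_{\rm op}\ge r,\ \|\sum M_t^2\|_{\rm op}\le V)\le2ke^{-r^2/2V}$.
- **(F5)** [21] For $1<p<\infty$, the Schatten class $S_p$ is UMD. That is, changing the signs of the differences of a matrix martingale changes its $L^p(S_p)$ norm by at most a factor $C_p$.

## D.2 A Stopped Experiment

Write $x=(x_1,x_2,x_3)=(u,v,w)$, with law $\gamma$, and $\theta=x_1\otimes x_2\otimes x_3$. Fix the seed. Orthonormalize the successive queries to each client and divide them by $\sqrt N$. The transcript becomes $F=(Y_1,\dots,Y_K)$, where
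$$Y_t=\sqrt s\,\langle A_t,\theta\rangle+\text{fresh }\mathcal N(0,1)\text{ noise}$$
and $A_t$ is predictable. Put $P_t=\sum_{j\le t}A_jA_j^\top$ and $P=P_K$. Then
$$0\preceq P\preceq\mathrm{Id},\qquad\operatorname{tr}P\le b.\tag{5}$$
In particular, a partial trace of $P$ over $l$ modes has operator norm at most $d^l$.

Split each measurement into $2^{\lceil\log^2d\rceil}$ equal, independent, weaker ones whose normalized sum is the original. This preserves (5) and only helps the server. We may thus assume that $\max_t\|A_t\|$ is negligible, that $K$ is a power of two, and that $\log K=O(\log^2d)$.

Set
$$\eta=\min\{\delta/5,1/100\},\qquad I=d^{-3\eta}\min\{s^{-1/2},(sd)^{-4/3}\},\qquad D=I^{1/4}.$$
By (3) we may increase $b$ to $d^{-2\eta}I/s$. Then
$$sd^{3/2}\le d^{-2\eta},\qquad sI^2\le d^{-2\eta},\qquad sdI\le d^{-2\eta}D,\qquad\sqrt d\le sb\le I\le d.\tag{6}$$

**Side information.** Let $\sigma_y=yx+B_y$, where $B$ is an independent Brownian motion in $\mathbb R^{3d}$. It is used only in the analysis. The *levels* are $y=1,\frac12,\dots,y_0$, where $y_0$ is the smallest power of two exceeding $I^{-1/2}\log^2d$. Define
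$$g(y)=I\min\{1,\ y+Dy^2\},\qquad\Lambda(y)=yg(y).$$
At every level, $\Lambda(y)\ge Iy^2\ge\log^4d$ and $g(2y)\le4g(y)$. Also $g(y_0)\prec\sqrt I$.

**Stopping.** We switch the signal off after a time $\tau=\tau(x,F)$. Put $h_t=\langle A_t,\theta\rangle1\{t\le\tau\}$ and
$$L_t(x)=\exp\sum_{j\le t}\big(\sqrt s\,h_jY_j-sh_j^2/2\big),\qquad\mu_t=L_t\gamma,\qquad Z_t=\int L_t\,d\gamma.$$
Let $L_t^y(\sigma)$ be the integral of $L_t$ against the prior law of $x$ given $\sigma_y=\sigma$. With $\xi\sim\gamma$, let
$$\mathcal E_t(x)=s\,\mathbb E_\xi\Big\|P_t^{1/2}\bigotimes_i(x_i+\xi_i)\Big\|^2.$$
Define $\tau$ as the first $t\ge0$ at which one of the following holds, or as $K$ if none ever does.

- **(R1)** $\|x\|^2>4d$.
- **(R2)** $\mathcal E_t(x)>d^{-\eta}I$.
- **(R3)** For some level $y$, $\ \mathbb P_B\big(L_t^y(yx+B_y)>e^{\Lambda(y)}\big)>1/2$.
- **(R4)** $Z_t>2$.

This is a recursive definition, because $h_t$ depends only on $x$ and $Y_1,\dots,Y_{t-1}$.

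From now on, $\mathbb P$ and $\mathbb E$ refer to the stopped experiment, in which $Y_t=\sqrt s\,h_t+\text{noise}$. The null law is $\mathbb P_0$, and $Z_K$ is the density of $F$ with respect to it. Since the steps are negligible,
$$\mathcal E_\tau\le2d^{-\eta}I,\qquad L_t/L_{t-1}\le\exp\big(d^{-\omega(1)}\max_j|Y_j|\big).\tag{7}$$
Together with (R4), this shows that $Z_K$ has bounded moments of every order under both laws.

**Posterior quantities.** Let $\mathcal G_y$ be generated by $F$, $\tau$ and $(\sigma_r)_{r\le y}$. Set
$$\bar x_y=\frac{\sigma_y}{1+y},\quad x^\circ_y=x-\bar x_y,\quad\hat x_y=\mathbb E[x_y^\circ\mid\mathcal G_y],\quad X_S(y)=\mathbb E\Big[\bigotimes_{i\in S}x^\circ_{y,i}\Bigm|\mathcal G_y\Big]$$
for $S\subseteq\{1,2,3\}$. With $h=(h_t)_{t\le K}$, define
$$J_0=s\,\mathbb E\|\mathbb E[h\mid F]\|^2,\qquad J(y)=s\,\mathbb E\|\mathbb E[h\mid\mathcal G_y]\|^2=s\,\mathbb E\|P_\tau^{1/2}\mathbb E[\theta\mid\mathcal G_y]\|^2.$$
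The function $J$ is nondecreasing. A prime on a random variable denotes a conditionally independent copy given $F$.

## D.3 Polynomial Statistics

**Lemma 1.** *Let $y$ be a level and $0\le r\le y/4$. Let $f$ be a polynomial of fixed degree $k$, with $\mathcal G_r$-measurable coefficients and unit $L^2$ norm under $\mathcal N(0,\mathrm{Id}/(1+r))$. Then $f(x_r^\circ)^2\prec g(y)^k$.*

*Proof.* Write $\Lambda=\Lambda(y)$. Let $\mathcal B$ be an event in $\mathcal G_{y/2}$ whose section, for each value of $(F,\tau)$, has probability at most $e^{-3\Lambda}$ under the prior law of $\sigma$. We first show that $\mathbb P(\mathcal B)$ is negligible.

Let $\mathcal H=\{L^y_{\tau-1}(\sigma_y)\le e^\Lambda\}$, with $L_{-1}=1$. Rule (R3) did not hold before $\tau$, so $\mathbb P(\mathcal H\mid x,F)\ge1/2$. By (F2), $\mathbb P(\mathcal H\mid x,\mathcal G_{y/2})\ge e^{-\Lambda}$ outside probability $4e^{-\Lambda/2}$.

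Let $\Omega=\{\max_t|Y_t|\le d\}$, whose complement is negligible. On $\Omega\cap\{\tau=t\}$ we have $L_K\le2L_{t-1}$. Change measure to $\mathbb P_0\otimes\gamma$ and integrate over $x$ given $\sigma$ to obtain
$$\mathbb P(\mathcal B\cap\mathcal H\cap\Omega\cap\{\tau=t\})\le2e^\Lambda e^{-3\Lambda}.$$
Hence $\mathbb P(\mathcal B\cap\Omega)\le4e^{-\Lambda/2}+2(K+1)e^{-\Lambda}$, which is negligible.

Now let $\zeta=\sigma_{y/2}-\sigma_r-(y/2-r)\bar x_r$. Under the prior, given $(\sigma_t)_{t\le r}$, the vectors $\zeta$ and $x_r^\circ$ are centered and jointly Gaussian, with squared correlation at least $y/8$. Rescaling Hermite coefficients gives a polynomial $\tilde f$ of prior norm $O(y^{-k/2})$ with $\mathbb E[\tilde f(\zeta)\mid x,\mathcal G_r]=f(x_r^\circ)$.

By (F1) and the first part, the event $\tilde f(\zeta)^2>C(\Lambda/y)^k$ is negligible. By (F1) again, $|\tilde f(\zeta)|\ge|f(x_r^\circ)|/2$ with probability at least $c_k$ given $(x,\mathcal G_r)$. The lemma follows. □

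Testing a conditional expectation against its own direction gives
$$\|X_S(r)\|^2\prec g(y)^{|S|}\quad(r\le y/4),\qquad\|\mathbb E[\mathrm{He}_k(x)\mid F]\|^2\prec I^{k/2},\tag{8}$$
where $\mathrm{He}_k$ is the $k$-th Hermite tensor. The second bound uses $r=0$ and $y=y_0$.

For $\alpha\in\mathbb N^3$, let $H_\alpha(x)$ be the vector of orthonormal Hermite polynomials of degree $\alpha_i$ in $x_i$. Put $\chi_\alpha=\|\int H_\alpha H_\alpha^\top d\mu_K\|_{\rm op}$. Let $\mathcal A$ be the set of nonzero $\alpha$ whose three entries have equal parity.

**Lemma 2.** *Under $\mathbb P_0$, $\ \chi_\alpha\prec sb\,d^{(|\alpha|-3)/2}$ for each fixed $\alpha\in\mathcal A$.*

*Proof.* Apply Lemma 1, with $r=0$ and $y=y_0$, to the top eigenvector. Since $Z_K$ has bounded moments and $I\le d$, this gives the crude bound $\chi_\alpha\prec d^{|\alpha|/2}$ for every $\alpha$.

We next derive a recursion. Multiplication by a coordinate raises or lowers a Hermite degree by one, so
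$$\langle A,\theta\rangle H_\alpha=\sum_{\beta\in(\alpha+\{\pm1\}^3)\cap\mathbb N^3}E_\beta(A)H_\beta.$$
Let $l$ be the number of $i$ with $\beta_i=\alpha_i-1$. Identify coefficient vectors with tensors that are symmetric within each mode. Up to a constant, $E_\beta(A)c$ contracts $A$ with $c$ in the other $3-l$ modes and then symmetrizes. By (5),
$$\sum_tE_\beta(A_t)^\top E_\beta(A_t)\preceq Cw_l\,\mathrm{Id},\qquad w_l=d^l\ (l\le2),\quad w_3=b.\tag{9}$$

Put $V_t^\beta=\int H_\alpha H_\beta^\top1\{\tau>t\}\,d\mu_t$. The matrix $M_t=\sum_\beta V_{t-1}^\beta E_\beta(A_t)^\top$ is symmetric, and
$$\int H_\alpha H_\alpha^\top d\mu_K=\mathrm{Id}+\sqrt s\sum_tY_tM_t+\text{remainder}.$$
The remainder is a martingale whose variance is at most $d^{O(1)}b\max_t\|A_t\|^2$, so it is negligible.

Suppose $\chi_\beta\prec a_\beta$ for all $\beta$. Partition time into dyadic blocks $Q$ of one length, and let $\Delta_Q$ be the increment of $V^\beta$ over $Q$. We claim that
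$$\Big\|\sum_Q\Delta_Q\Delta_Q^\top\Big\|_{\rm op}\prec a_\alpha a_\beta.\tag{10}$$
By averaging over signs, it suffices to show $\|\sum_Q\pm\Delta_Q\|_{\rm op}^2\prec a_\alpha a_\beta$ for all fixed signs. Write
$$V_t^\beta=\int H_\alpha H_\beta^\top d\mu_t-\int H_\alpha H_\beta^\top1\{\tau\le t\}\,d\mu_K.$$
The first term is a $\mathbb P_0$-martingale whose final value has operator norm at most $\sqrt{\chi_\alpha\chi_\beta}$, so (F5) with large $p$ applies. A signed sum of increments of the second term equals $\int H_\alpha H_\beta^\top\varphi\,d\mu_K$ with $|\varphi|\le1$, so Cauchy–Schwarz applies. This proves (10).

Each $V_{t-1}^\beta$ equals $V_0^\beta$, which has norm at most one, plus at most one increment of each dyadic length. Hence (9) and (10) give $\|\sum_tM_t^2\|_{\rm op}\prec\sum_\beta w_la_\alpha a_\beta$. By (F4),
$$\chi_\alpha\prec1+\sum_\beta\sqrt{s\,w_l\,a_\alpha a_\beta}.\tag{11}$$

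Let $\rho_*=sb/d^{3/2}\in[1/d,1]$. Suppose $\chi_\alpha\prec\rho d^{|\alpha|/2}$ on $\mathcal A$, where $\rho_*\le\rho\le1$. For $\alpha\in\mathcal A$, divide (11) by $d^{|\alpha|/2}$ and use $|\beta|=|\alpha|+3-2l$.

- The constant term is at most $\rho_*$, because $|\alpha|\ge2$.
- If $l\le2$, then $\beta\in\mathcal A$, and the term is $\rho\sqrt{sd^{3/2}}\le d^{-\eta}\rho$.
- If $l=3$, the crude bound on $\chi_\beta$ gives $\sqrt{\rho\rho_*}$.

Thus $\rho$ may be replaced by $\max\{d^{-\eta}\rho,\sqrt{\rho\rho_*}\}$. Starting from $\rho=1$, a bounded number of iterations reaches $d^\epsilon\rho_*$. □

**Lemma 3.** *$J_0\prec D/d$ and $\mathbb E\,\mathcal E_K\prec sb$.*

*Proof.* For a unit vector $f\in\mathbb R^K$, decomposing $[1,\tau]$ into dyadic blocks gives
$$\langle f,h\rangle^2\le C\log K\sum_{Q\text{ dyadic}}\Big\langle\sum_{t\in Q}f_tA_t,\theta\Big\rangle^2.$$
By (5), $\|\sum_{t\in Q}f_tA_t\|^2\le\sum_{t\in Q}f_t^2$. Therefore $\|\mathbb E[h\mid F]\|^2\le C\log^2K\cdot\chi_{(1,1,1)}/Z_K$. Lemma 2 and (6) give $J_0\prec s^2b\le D/d$.

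Next, expand
$$\mathcal E_K=s\sum_S2^{3-|S|}\Big\langle\operatorname{Tr}_{S^c}P,\ \bigotimes_{i\in S}(x_ix_i^\top-\mathrm{Id})\Big\rangle.$$
The term $S=\emptyset$ is at most $8sb$. Every other inner product is a Hermite polynomial of multidegree $2\cdot1_S$, with squared prior norm $O(bd^{3-|S|})$. By Lemma 2 and Cauchy–Schwarz, its expected absolute value is $\prec b\sqrt{sd^{3/2}}\le b$. □

## D.4 Posterior Clusters Are Nearly Orthogonal

Fix $y>0$ and call $c=(\tau,\sigma_y)$ a *cluster*. Let $L(c)$ be the integral of $L_K(x)1\{\tau(x,F)=\tau\}$ against the prior law of $x$ given $\sigma_y$.

Given $F$, draw $q$ independent clusters $c_j$ from the posterior. Given $(F,c_j)$, draw $n$ independent posterior samples $x^{j,1},\dots,x^{j,n}$. Let $\mathcal R$ be the law of the side information and the samples when both are instead drawn in the same way from the prior. Let $\mathcal K_{q,n}$ be the relative entropy of their actual law with respect to $\mathcal R$.

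**Lemma 4.** *For all $q,n\ge1$,*
$$\mathcal K_{q,n}+(q-1)\,\mathbb E\log Z_K+q(n-1)\,\mathbb E\log L(c)\le q\binom n2J(y)+\binom q2n^2J_0.$$
*Moreover, $\mathbb E\log Z_K\ge0$ and $\mathbb E\log L(c)\ge-\log(K+1)$.*

*Proof.* On its support, the joint law including $F$ has density
$$Z_K^{1-q}\prod_jL(c_j)^{1-n}\prod_{j,k}L_K(x^{j,k})$$
with respect to $\mathbb P_0\otimes\mathcal R$. Let $L^\Sigma$ be the likelihood ratio for the predictable drift $\sqrt s\sum_{j,k}h^{j,k}$. For fixed samples, it is a probability density in $F$. Completing the square gives
$$\prod_{j,k}L_K(x^{j,k})=L^\Sigma\exp\Big(s\sum_{\text{pairs}}\langle h^{j,k},h^{j',k'}\rangle\Big).$$
A pair within one cluster contributes $J(y)$ in expectation, and any other pair contributes $J_0$. By data processing, the relative entropy of the joint law with respect to $L^\Sigma\,\mathbb P_0\otimes\mathcal R$ is at least $\mathcal K_{q,n}$. This is the stated inequality.

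The last two claims follow from Jensen's inequality, since $\mathbb EZ_K^{-1}\le1$ and $\mathbb EL(c)^{-1}\le K+1$. □

**Lemma 5.** *For $y\le1/4$ and each mode $i$, $\ \langle\hat x_{y,i},\hat x'_{y,i}\rangle^2\prec I$ and $\langle x_i,x_i'\rangle^2\prec d$.*

*Proof.* Let $z=\hat x_{y,i}$ and $m_p=\mathbb E\langle z,z'\rangle^{2p}$. By (8), $\|z\|^2\prec I$. Since $x_y^\circ=(x-B_y)/(1+y)$, Jensen's inequality gives
$$m_p\le C\,\mathbb E\langle x_i,z'\rangle^{2p}+C\,\mathbb E\|z\|^{2p}.$$
Apply $t^{2p}\le2\,\mathrm{He}_{2p}(t)+C_p$ with $t=\langle x_i,z'\rangle/\|z'\|$. Conditional independence and (8) yield
$$m_p\le C\,\mathbb E\big\langle\mathbb E[z^{\otimes2p}\mid F],\ \mathbb E[\mathrm{He}_{2p}(x_i)\mid F]\big\rangle+C\,\mathbb E\|z\|^{2p}\prec\sqrt{m_p}\,I^{p/2}+I^p.$$
Hence $m_p\prec I^p$ for every $p$. The same argument with $z=x_i$ gives $m_p\prec d^p$. □

**Lemma 6.** *Let $y\le1/4$, $z=\hat x_{y,i}$ and $M\ge\max\{J(y),D\}$. Then*
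$$\mathbb E\big\|\mathbb E[z^{\otimes4}\mid F]\big\|=\mathbb E\sqrt{\mathbb E[\langle z,z'\rangle^4\mid F]}\prec M+\sqrt{DI}.$$

*Proof.* **Step 1: approximation at each scale.** Let $a$ range over the numbers $2^kD/d$ in $[D/d,2d)$. We construct vectors $z_a$, determined by $(F,c)$, such that
$$\mathbb E\|z-z_a\|^2\prec a,\qquad\sup_{\|\psi\|=1}\mathbb E\big[(\sqrt a\,|\langle\psi,z_a\rangle|-\sqrt M\log d)_+^2\bigm|F\big]\prec D.\tag{12}$$
For the smallest $a$ take $z_a=z$, and for the largest take $z_a=0$. Both satisfy (12), because $\|z\|^2\prec d$.

For the other values, take $n=\lceil a/M\rceil$ and $q=\lceil d\min\{a,M\}/D\rceil$. Lemmas 3 and 4 give
$$\frac{\mathcal K_{q,n}}{qn}\le1\{n>1\}\big(\log(K+1)+nM\big)+qnJ_0\prec a.$$
Let $V_j$ be $n^{-1/2}$ times the sum of the $n$ values of $x^\circ_{y,i}$ in cluster $j$. Under $\mathcal R$ these vectors are independent with law $\mathcal N(0,\mathrm{Id}/(1+y))$. By (F3), they can be coupled with independent vectors $\xi_j$ of that law so that $\sum_j\mathbb E\|V_j-\xi_j\|^2\le2\mathcal K_{q,n}$. Symmetrize this coupling in $j$, and sample $(\xi_j)$ given $(V_j)$.

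Set $z_a=n^{-1/2}\mathbb E[\xi_1\mid F,c_1]$. Since $z=n^{-1/2}\mathbb E[V_1\mid F,c_1]$, Jensen's inequality gives the first bound in (12).

For the second bound, combine the Gaussian operator norm bound with a union bound over subsets. Outside a negligible event,
$$\sum_{j\in Q}\langle\psi,\xi_j\rangle^2\le C(d+|Q|\log2q)\quad\text{for all }Q\subseteq\{1,\dots,q\}\text{ and all unit }\psi.$$
Take $Q=\{j:|\langle\psi,\xi_j\rangle|>\log d\}$. The left side is then at least $|Q|\log^2d$, so the second term on the right can be absorbed. Thus
$$\sup_{\|\psi\|=1}\sum_j(|\langle\psi,\xi_j\rangle|-\log d)_+^2\prec d.$$
Exchangeability and Jensen's inequality give
$$\sup_{\|\psi\|=1}\mathbb E\big[(\sqrt n\,|\langle\psi,z_a\rangle|-\log d)_+^2\bigm|F\big]\prec d/q.$$
Multiplying by $a/n\le\min\{a,M\}$ proves (12).

**Step 2: combining the scales.** Write $z=\sum_ae_a$ with $e_a=z_a-z_{2a}$. Put $W=1+\sum_a\|e_a\|^2/a$ and $\bar W=\mathbb E[W\mid F]$, so that $\mathbb E\bar W\prec1$. By (12), for every $\psi$,
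$$|\langle\psi,e_a\rangle|\le\|\psi\|\,a^{-1/2}\big(2\sqrt M\log d+\Theta_a(\psi)\big),\qquad\mathbb E[\Theta_a(\psi)^2\mid F]\le\bar D,\tag{13}$$
where $\bar D\prec D$ depends only on $F$.

The event $W>d^{10}$ contributes $O(1)$ to $\mathbb E\|\mathbb E[z^{\otimes4}\mid F]\|$, by Markov's inequality and Cauchy–Schwarz. By the triangle inequality, it remains to treat each of the $O(\log d)$ classes $\mathcal C=\{\lambda\le W<2\lambda\}$, with $\lambda$ a power of two. Note that $\mathbb P(\mathcal C\mid F)\le\bar W/\lambda$.

Suppose both copies lie in $\mathcal C$. In each term $\langle e_a,e'_{a'}\rangle$, apply (13) with the piece of smaller scale as $\psi$. This gives
$$\langle z,z'\rangle^2\le d^{o(1)}\lambda(M+\Theta^2),$$
where $\Theta^2$ is the sum of the squared error terms used. By conditional independence, $\mathbb E[\Theta^21_{\mathcal C}1_{\mathcal C'}\mid F]\le d^{o(1)}\bar D\bar W/\lambda$.

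If $\Theta^2\le M$, square the displayed bound. Otherwise multiply it by the bound $\langle z,z'\rangle^2\le d^\epsilon I$ of Lemma 5. Up to a term of negligible expectation,
$$\mathbb E[\langle z,z'\rangle^41_{\mathcal C}1_{\mathcal C'}\mid F]\le d^{2\epsilon}\big(M^2\bar W^2+I\bar D\bar W\big).$$
Take square roots and then expectations. □

## D.5 Descent through the Levels

**Lemma 7.** *For large $d$, $\ J(y)\le d^{-\eta/2}\Lambda(y)$ at every level $y$.*

*Proof.* Expanding $x=\bar x_y+x_y^\circ$ gives $J(y)\le8\sum_SJ_S$, where
$$J_S=s\,\mathbb E\Big\|P_\tau^{1/2}\Big(\bigotimes_{i\notin S}\bar x_{y,i}\otimes X_S(y)\Big)\Big\|^2.$$
We prove three bounds on $J_S$.

**First bound.** By Jensen's inequality, replace $X_S$ by $\bigotimes_{i\in S}x^\circ_{y,i}$. Write $B_y=\sqrt y\,\xi$, where $\xi\sim\gamma$ is independent of $(x,F)$. Each factor is a linear combination of $x_i$ and $\xi_i$. Its squared coefficients are at most $1$ for $i\in S$ and at most $y$ for $i\notin S$. Cross terms vanish on averaging over $\xi$, so (7) gives
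$$J_S\le y^{3-|S|}\,\mathbb E\,\mathcal E_\tau\le2d^{-\eta}Iy^{3-|S|}.\tag{14}$$
This proves the lemma for $y\ge1/4$. From now on let $y\le1/8$, and assume inductively that $J(2y)\le\Lambda(2y)$. Write $g=g(y)$ and $\Lambda=\Lambda(y)$.

**Second bound.** Use (8) at level $8y$, together with $P\preceq\mathrm{Id}$ and $\|\bar x_{y,i}\|^2\prec yd$. This gives
$$J_S\prec s\,(yd)^{3-|S|}g^{|S|}.\tag{15}$$

**Third bound.** By the innovations theorem [22], $d\bar x_r=(\hat x_r\,dr+d\tilde B_r)/(1+r)$ for a $(\mathcal G_r)$-Brownian motion $\tilde B$. Hence
$$\bar x_{2y}-\bar x_y=yU+\Gamma,\qquad U=\frac1y\int_y^{2y}\frac{\hat x_r}{1+r}\,dr.$$
Here $\Gamma$ is an isotropic Gaussian vector of variance at most $y$ per coordinate, independent of $\mathcal G_y$. By (8), $\|U\|^2\prec g$.

Given $(x,\mathcal G_y)$, the three blocks of $\bar x_{2y}-\bar x_y$ are independent, with means $yx^\circ_{y,i}/(1+2y)$. Therefore
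$$X_S(y)=(1+2y)^{|S|}\,\mathbb E\Big[\bigotimes_{i\in S}(U_i+\Gamma_i/y)\Bigm|\mathcal G_y\Big].$$
The entries of a tensor product of distinct blocks $\Gamma_i$ are orthogonal given $\mathcal G_y$. By Bessel's inequality, a term containing $j\ge1$ such blocks has squared norm $\prec g^{|S|-j}y^{-j}$. This is at most $g^{|S|-1}/y$, because $gy\ge1$.

For the remaining term, put $\Xi=\bigotimes_{i\notin S}\bar x_{y,i}\otimes\bigotimes_{i\in S}U_i$. We have $P_\tau\preceq P$, and $P$ is $F$-measurable with Frobenius norm at most $\sqrt b$. By Jensen's inequality, this term contributes at most a constant times
$$s\,\mathbb E\big\langle P,\ \mathbb E[\Xi\Xi^\top\mid F]\big\rangle\le s\sqrt b\ \mathbb E\sqrt{\mathbb E[\langle\Xi,\Xi'\rangle^2\mid F]}.$$

By Jensen's inequality and Cauchy–Schwarz, $\|\mathbb E[U_i^{\otimes2p}\mid F]\|$ is at most the average of $\|\mathbb E[\hat x_{r,i}^{\otimes2p}\mid F]\|$ over $r\in[y,2y]$. So Lemmas 5 and 6 apply to $U_i$ as well. For $y\ge1/D$ we may take $M=\Lambda(2y)\ge D$ in Lemma 6. Lemma 5 also gives $\langle\bar x_{y,i},\bar x'_{y,i}\rangle^2\prec y^2d$.

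The quantity $\langle\Xi,\Xi'\rangle^2$ is a product of three squared inner products. Bound two of those involving $U$ by Cauchy–Schwarz and Lemma 6, and the third by Lemma 5. Using $sb\le I$, we obtain for $y\ge1/D$
$$J_S\prec y\sqrt{sdI}\,\big(\Lambda+\sqrt{DI}\big)+sdg\qquad(|S|=2),\tag{16}$$
$$J_S\prec\sqrt{sI^2}\,\big(\Lambda+\sqrt{DI}\big)+sg^2/y\qquad(|S|=3).\tag{17}$$

**Combining the bounds.** We check that $J_S\prec d^{-\eta}\Lambda$ in every case, using (6) and $I=D^4$.

- For $|S|\le1$, use (14) and $\Lambda\ge Iy^2$.
- For $|S|=2$ and $y\ge D^{-1/2}$, use (14) and $\Lambda=Iy$.
- For $|S|=2$ and $D^{-1}\le y\le D^{-1/2}$, use (16). Here $y\sqrt D\le1$, $\ yD\sqrt I=yI/D\le\Lambda$, and $sd/y\le d^{-2\eta}$.
- For $|S|=2$ and $y\le D^{-1}$, use (15). Here $g\le2I/D$, so $sdg\le2d^{-2\eta}$.
- For $|S|=3$ and $y\ge D^{-2/3}$, use (17). Here $\Lambda\ge D^3\ge\sqrt{DI}$ and $sg^2/y\le d^{-2\eta}D$.
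- For $|S|=3$ and $y\le D^{-2/3}$, use (15). Here $sg^3/\Lambda\le sI^2y(1+Dy)^2\le4d^{-2\eta}$.

These estimates are uniform in $y$ and use only the weaker hypothesis $J(2y)\le\Lambda(2y)$. No loss accumulates across levels, and the induction closes. □

## D.6 Completion of the Proof

*Proof of Theorem 1.* Lemma 4 with $(q,n)=(2,1)$ and Lemma 3 give $\mathbb E\log Z_K\le J_0=o(1)$. By Pinsker's inequality, the stopped transcript is within total variation $o(1)$ of the null transcript.

We now show that each stopping rule is triggered with probability $o(1)$.

- Rule (R1) has negligible probability.
- For (R2), Lemma 3 and Markov's inequality give probability $\prec sb/(d^{-\eta}I)=d^{-\eta}$.
- If (R4) is triggered, the signal stops for every $x$, so $Z_K>2$. The probability of this event is at most twice the total variation distance above.

For (R3), Lemma 4 with $(q,n)=(1,2)$ gives $\mathbb E\log L(c)\le J(y)$. Since $\tau$ takes at most $K+1$ values,
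$$\mathbb E\log L_K^y(\sigma_y)\le J(y)+\log(K+1).$$
The process $\log L_t^y(\sigma_y)$ is a $\mathbb P$-submartingale whose negative part has mean at most one. If (R3) is triggered at level $y$, this process exceeds $\Lambda(y)$ with conditional probability at least $1/2$. By Doob's inequality and Lemma 7, the probability of (R3) is at most
$$2\sum_y\frac{J(y)+\log(K+1)+1}{\Lambda(y)}=O\big(d^{-\eta/2}\log d+\log^{-2}d\big).$$

Hence $\mathbb P(\tau<K)=o(1)$. Run the true and the stopped experiments with the same $x$ and the same noise. Their transcripts agree unless $\tau<K$, which proves the first assertion.

Finally, Lemma 1 with $r=0$ and $y=y_0$ gives $\langle\psi,u\rangle^2\prec\sqrt I\le\sqrt d$ in the stopped experiment. The same coupling, together with $\|u\|^2=(1+o(1))d$ with probability $1-o(1)$, proves the second assertion. □
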